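# When Does Double Machine Learning of Treatment Effects Need Sample Splitting?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Chetverikov, Demirer, Duflo, Hansen and Newey (2017) combine orthogonal scores with cross-fitting. Their case for cross-fitting is that, without it, the complexity of the nuisance models must stay below $\sqrt N$. This note shows that for penalized least-squares learners this is not the true limit, and finds the true one. The class and the penalty are arbitrary, and neither convexity nor stability is assumed. The outcome noise is log-concave, or the outcome is bounded and jittered for training. For a class of complexity $d$, the overfitting error is at most a constant times the sum of the $d$ largest fitting errors divided by $N$, plus a secondary term. The leading term is attained. When the errors are evenly spread, the full-sample estimator is efficient up to complexity $N^{2/3}$, ignoring logarithms, so the familiar rate $N^{-1/4}$ becomes $N^{-1/6}$. At sparsity $N^{2/3}$ the ordinary Lasso can fail without splitting, even in a randomized experiment.

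## 1. Scores and the Overfitting Term

Let $W_i=(Y_i,D_i,Z_i)$, $i\le N$, be a random sample of outcomes, binary treatments and controls, with
$$Y=g_0(D,Z)+\zeta,\qquad \mathrm E[\zeta\mid D,Z]=0,\qquad m_0(Z)=\mathrm P(D=1\mid Z).$$
The target $\theta_0$ is either the average treatment effect (ATE), $\mathrm E[g_0(1,Z)-g_0(0,Z)]$, or the same average given $D=1$ (ATTE). The efficient scores (Robins and Rotnitzky, 1995; Hahn, 1998) are, respectively,
$$\psi=g(1,Z)-g(0,Z)+\frac{D(Y-g(1,Z))}{m(Z)}-\frac{(1-D)(Y-g(0,Z))}{1-m(Z)}-\theta,\tag{1.1}$$
$$\psi=\frac1\mu\Big[D(Y-g(0,Z))-\frac{m(Z)(1-D)(Y-g(0,Z))}{1-m(Z)}-\theta D\Big],\tag{1.2}$$
where $\mu$ has true value $\mathrm ED$. Write $\psi_0$ for the score at the true values.

Chernozhukov et al. (2017), henceforth CCDDHN, evaluate these scores at nuisance estimates trained on other folds. Their Comment 2.1 measures the gain when $g_0$ and $m_0$ have sparsities $s^g$ and $s^m$. Up to logarithms, the rates given there require $s^gs^m\ll N$ with cross-fitting. Reusing the sample is said to require $(s^g)^2+(s^m)^2\ll N$. Splitting also has costs: the training sets are smaller, and the answer depends on the partition, which is the subject of their Section 3. So it matters whether the second requirement is real.

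The obstacle to reusing the sample is the *overfitting term*
$$B=\sum_{i=1}^N\Big(1-\frac{D_i}{m_0(Z_i)}\Big)\hat h_i,\qquad \hat h_i=\hat g(1,Z_i)-g_0(1,Z_i),\tag{1.3}$$
together with its analogue for the untreated. It enters the estimator as $B/N$, so it must be $o_P(\sqrt N)$. Suppose that $\hat g$ is chosen among about $e^d$ functions and has mean squared error $d/N$. A maximal inequality then gives $|B|\lesssim d$, and hence the condition $d\ll\sqrt N$.

This boundary, or the equivalent rate $N^{-1/4}$, appears in the full-sample theory for sparse models (Belloni et al., 2017; Bloniarz et al., 2016), neural networks (Farrell, Liang and Misra, 2021) and general classes (Chernozhukov, Newey, Singh and Syrgkanis, 2021). The ways past it that I know of use additional structure. These include Gaussian controls in an experiment (Wager et al., 2016), explicit corrections to linear regression (Lei and Ding, 2021), and leave-one-out stability (Chen, Syrgkanis and Austern, 2022). A separate line of work changes the estimator to weaken the product condition, and retains splitting (Bradic, Wager and Zhu, 2019; Gu et al., 2026).

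The maximal inequality allows the learner to seek out chance imbalances in treatment assignment. A least-squares learner mostly follows the outcome noise instead. We show that for this reason the bound $d$ can be replaced by the sum of the $d$ largest $|\hat h_i|$. For evenly spread errors, this sum is of order $d\sqrt{d/N}$.

## 2. Algorithm and Result

For $h\in\mathbb R^N$, let $\|h\|_{N,q}=(N^{-1}\sum_i|h_i|^q)^{1/q}$, and let $\|h\|_{(d)}$ be the sum of the $d$ largest $|h_i|$. A subset of $\mathbb R^N$ has *complexity at most $d$* if it can be covered by at most $e^d$ sets of sup-norm diameter $1/N$. Throughout, $N\ge3$, and $d=d_N\le N$ is a positive integer.

> **Algorithm: Orthogonal Scores on the Full Sample**
>
> **Step 1.** For each arm $a\in\{0,1\}$, choose $\hat g(a,\cdot)$ in a class $\mathcal G_a$ to minimize, within $\sqrt d$,
> $$\frac12\sum_{i:D_i=a}(\tilde Y_i-g(Z_i))^2+\operatorname{pen}(g).$$
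> The training response $\tilde Y_i$ is $Y_i$, or $Y_i$ plus independent centered noise. The penalty may be selected by any rule, such as cross-validation, from a list of at most $\log^2N$ nonnegative penalties. The class and the list may depend on the data only through $Z_1,\dots,Z_N$.
>
> **Step 2.** Compute $\hat m$, with values in $[\varepsilon,1-\varepsilon]$, by any method that uses only $(D_i,Z_i)_{i\le N}$. Set $\hat\mu=N^{-1}\sum_iD_i$.
>
> **Step 3.** Let $\hat\theta$ set the sample mean of the fitted score (1.1) or (1.2) to zero. Let $\hat\sigma^2$ be the sample mean of its square, and let $\mathrm{CI}=[\hat\theta\pm\Phi^{-1}(1-\alpha/2)\hat\sigma/\sqrt N]$.

Fix $\varepsilon>0$, $C\ge1$ and sequences $\delta_N,\Delta_N\to0$. Call a distribution *admissible* if it is the law of $\xi+\xi'$, where $\xi$ and $\xi'$ are independent and centered, $\xi$ has a log-concave density with standard deviation $\sigma_\xi\in[1/C,C]$, and $|\xi'|\le c_0\sigma_\xi/2$. Here $c_0$ is the universal constant of Lemma B.1. The leading case is $\xi'=0$.

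**Assumption 2.1.** Each $P\in\mathcal P_N$ satisfies the following conditions.

(i) We have $\varepsilon\le m_0\le1-\varepsilon$, $\mathrm EY^4\le C$ and $1/C\le\mathrm E[\zeta^2\mid D,Z]\le C$. The law of $\tilde Y-g_0(D,Z)$ given $(D,Z)$ is admissible.

(ii) With probability at least $1-\Delta_N$, each error vector $\hat h^a=(\hat g(a,Z_i)-g_0(a,Z_i))_{i\le N}$ lies in a set of complexity at most $d$ determined by $Z_1,\dots,Z_N$, and
$$\sum_i\big[(\hat h^a_i)^2+(\hat h^a_i)^4\big]\le d,\qquad \|\hat m-m_0\|_{N,2}\le\delta_N,\qquad \|\hat m-m_0\|_{N,2}\|\hat h^a\|_{N,2}\le\delta_NN^{-1/2}.$$

(iii) With probability at least $1-\Delta_N$, for both arms,
$$\|\hat h^a\|_{(d)}+d^{3/4}\log N\le\delta_N\sqrt N.$$

Part (ii) defines $d$ and imposes the usual product rate, in sample norms. Part (iii) replaces the condition $d\ll\sqrt N$.

**Comment 2.1 (Size of the gain).** For a class of pseudo-dimension $V$, the error vectors of Euclidean norm at most $\sqrt N$ have complexity $O(V\log N)$ (Anthony and Bartlett, 1999, Theorem 12.2). This covers sparse linear models, trees and neural networks. The function $g_0$ need not belong to the class. By Hölder's inequality, $\|h\|_{(d)}\le d^{1-1/q}N^{1/q}\|h\|_{N,q}$. So if the rate $\sqrt{d/N}$ holds in the norm $\|\cdot\|_{N,q}$, then up to logarithms part (iii) asks for
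$$d\ll N^{(2q-2)/(3q-2)}.\tag{2.1}$$

| Norm in which the rate holds | Complexity allowed | Corresponding rate |
|---|---|---|
| $q=2$ (the known boundary) | $N^{1/2}$ | $N^{-1/4}$ |
| $q=4$ | $N^{3/5}$ | $N^{-1/5}$ |
| $q=\infty$ | $N^{2/3}$ | $N^{-1/6}$ |

Theorem 3.2 shows that (2.1) is sharp for every $q\ge2$. ∎

**Comment 2.2 (Scope).** Admissible noise may be skewed and heteroskedastic. Any bounded outcome, including a binary one, gives admissible noise after we add Gaussian noise of a sufficiently large fixed variance to the training responses. The score still uses the original $Y_i$, so the asymptotic variance is unchanged. Step 1 is a real restriction. It does not cover random forests, greedy trees or post-Lasso refits, and it covers gradient methods only if they reach the stated tolerance. ∎

**Theorem 2.1.** *Under Assumption 2.1, for both the ATE and the ATTE and uniformly over $P\in\mathcal P_N$,*
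$$\sqrt N(\hat\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\psi_0(W_i)+o_P(1),\qquad \hat\sigma^2=\mathrm E\psi_0^2+o_P(1).$$
*Hence $\hat\theta$ is asymptotically normal with the efficient variance of Hahn (1998), and*
$$\sup_{P\in\mathcal P_N}|P(\theta_0\in\mathrm{CI})-(1-\alpha)|\to0.$$

We now return to the sparse setting of CCDDHN. Let $X=X(Z)\in\mathbb R^p$ be a sub-Gaussian dictionary, meaning that $\mathrm E\exp\{(X'\gamma)^2/C^2\}\le2$ whenever $\mathrm E(X'\gamma)^2\le1$. Put $\ell=\log(pN)$.

**Corollary 2.1.** *Let Assumption 2.1(i) hold, and let each $g_0(a,\cdot)$ be an $s^g$-sparse linear function of $X$, with $s^g\ge1$. Suppose that, with probability tending to one, each fit from Step 1 is a $Cs^g$-sparse linear function of $X$ with squared $L^2(P)$ error at most $Cs^g\ell/N$, and $\|\hat m-m_0\|_{N,2}^2\le Cs^m\ell/N$. Then the conclusions of Theorem 2.1 hold if*
$$s^gs^m\ell^2=o(N)\qquad\text{and}\qquad(s^g\ell)^{3/2}\log^2N=o(N).$$

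The hypotheses on the fits are those used in CCDDHN's comparison, and are standard for the Lasso (Bickel, Ritov and Tsybakov, 2009; Belloni and Chernozhukov, 2013). Nonconvex penalties and best-subset selection are also allowed. The first condition is the one needed with cross-fitting. It implies the second whenever $s^m\ge(N\log N)^{1/3}$, so in that whole range cross-fitting does not relax the sparsity requirement.

## 3. Accounting for the Error Due to Overfitting

Theorem 2.1 rests on a finite-sample inequality in which the controls are held fixed. Let $D_1,\dots,D_N,\zeta_1,\dots,\zeta_N$ be independent, with $D_i\sim\mathrm{Bernoulli}(m_i)$, $m_i\in[\varepsilon,1-\varepsilon]$, and each $\zeta_i$ admissible. Put $B(h)=\sum_i(1-D_i/m_i)h_i$.

**Theorem 3.1.** *Let $\kappa>0$, and let $\mathcal H\subset\mathbb R^N$ be a nonrandom set of complexity at most $d$ whose elements satisfy*
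$$\sum_i(h_i^2+h_i^4)\le d,\qquad\|h\|_{(d)}\le\kappa.$$
*Fix at most $\log^2N$ nonrandom, nonnegative penalties. Let $\hat{\mathcal H}$ consist of all $h\in\mathcal H$ that, for at least one of these penalties, minimize*
$$\tfrac12\sum_iD_i(\zeta_i-h_i)^2+\operatorname{pen}(h)$$
*over $\mathcal H$ within $\sqrt d$. Then, for a constant $C'$ depending only on $\varepsilon$ and $C$,*
$$\mathrm E\sup_{h\in\hat{\mathcal H}}|B(h)|\le C'\big(\kappa+d^{3/4}\log N\big).$$

The idea is as follows. The fit carries about $d/N$ units of information on a typical $\zeta_i$. That variable can therefore move the law of the fit by $\sqrt{d/N}$ in total variation, which leads to the classical bound. But the noise vectors at which least squares selects a given function form a convex set, whatever the class and the penalty. This forces the movement to be affine in $\zeta_i$, up to an error of order $d/N$. The affine part averages to zero because the noise is centered.

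The term $\kappa$ cannot be reduced, and the exponent $2/3$ is exact for the Lasso itself.

**Theorem 3.2.** *The following occur in experiments with known propensity $1/2$ and standard normal noise.*

*(a) Let $d\to\infty$ and $0<\kappa\le d/2$. There is a learner as in Step 1 that satisfies Assumption 2.1(i)–(ii) and $\|\hat h^a\|_{(d)}\le\kappa$, and for which the ATE estimator obeys*
$$\hat\theta-\theta_0-N^{-1}\textstyle\sum_i\psi_0(W_i)\le-\kappa/(20N)$$
*with probability tending to one.*

*(b) Let $N^{2/3}\le s\le N/\log^3N$. There is an $s$-sparse linear model with $N$ isotropic sub-Gaussian controls in which the Lasso, with an unpenalized intercept and penalty $4\sqrt{N\log N}\,\|\gamma\|_1$, gives*
$$\sqrt N(\hat\theta-\theta_0)=-(8+o_P(1))\frac{s^{3/2}\sqrt{\log N}}N$$
*for the ATE. The coverage of $\mathrm{CI}$ tends to zero, while the cross-fitted interval based on the same learner is asymptotically valid.*

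**Comment 3.1 (Tightness).** In part (a), the choice $\kappa=\frac12N(d/N)^{3/2-1/q}$ gives $\|\hat h^a\|_{N,q}\le\sqrt{d/N}$. This shows that (2.1) cannot be relaxed.

The least-squares structure also cannot simply be dropped. Divide the sample into $d$ equal blocks. On each block, let $h$ equal $\sqrt{d/N}$ times the sign of the block's sum of $1-D_i/m_i$. These errors are evenly spread, yet $B(h)$ is of order $d$.

I have not determined the exact logarithmic factor at the Lasso threshold, nor whether the term $d^{3/4}\log N$ is needed for exact minimizers. That term affects none of the exponents in (2.1). ∎

## Appendix A. Sparse Models and Examples

In both appendices, $L=\log N$.

### Proof of Corollary 2.1

Put $d_0=s^g\ell$ and $d=\lceil C_1d_0\rceil$, for a large constant $C_1$. The error vectors of $Cs^g$-sparse fits lie in at most $p^{Cs^g}$ affine subspaces of dimension at most $Cs^g$. By a volume bound, those of Euclidean norm at most $\sqrt N$ form a set of complexity at most $d$.

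Fix $\gamma$ with $\mathrm E(X'\gamma)^2\le1$ and a set $A$ of $k$ observations. Markov's inequality gives
$$\mathrm P\Big(\sum_{i\in A}(X_i'\gamma)^2>C^2(k+x)\Big)\le e^{-x}.$$
Take a union bound over the sets $A$, over supports of size at most $(C+1)s^g$, and over a $1/2$-net of the $L^2(P)$ unit sphere on each support. With probability tending to one, for $k\in\{d,N\}$,
$$\max_{|A|=k}\sum_{i\in A}(\hat h_i^a)^2\lesssim\frac{d_0}N\big(d_0+k\log(eN/k)\big),$$
with a constant that does not depend on $C_1$.

The case $k=N$ gives $\sum_i(\hat h_i^a)^2\lesssim d_0$, which is at most $d/2$ for large $C_1$. The case $k=d$ gives
$$\|\hat h^a\|_{(d)}\lesssim d\sqrt{dL/N}=o(\sqrt N).$$
It also bounds each squared coordinate outside the largest $d$ by a multiple of $dL/N$. Hence
$$\sum_i(\hat h_i^a)^4\lesssim(d^2L/N)^2+d^2L/N=o(d).$$
Finally, $d^{3/4}L=o(\sqrt N)$, and the conditions on $\hat m$ follow from $s^gs^m\ell^2=o(N)$. Thus Assumption 2.1 holds. ∎

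### Proof of Theorem 3.2(a)

Let $Z$ be uniform on $[0,1]$, and let $g_0=0$ and $\mathcal G_0=\{0\}$. Put $\tau=\kappa/d\le1/2$. Let $\mathcal G_1$ consist of the $2^d$ functions that take values in $\{0,\tau\}$ at $Z_1,\dots,Z_d$ and vanish elsewhere. The required norm bounds hold for all of them.

With penalty $\sum_i|g(Z_i)|$, the minimizer is $\hat h_i^1=\tau D_i1\{\zeta_i>1+\tau/2\}$ for $i\le d$. The left side of the claim therefore equals
$$-\frac\tau N\sum_{i\le d}D_i1\{\zeta_i>1+\tau/2\}.$$
The summands are independent, with mean at least $\Phi(-5/4)/2>1/20$. The law of large numbers completes the proof. ∎

### Proof of Theorem 3.2(b)

**Step 1: The design.** Let $v=s^{-1/2}(1,\dots,1)'\in\mathbb R^s$. Let $R$ be a random sign, and let $G\sim N(0,I_s-vv')$ be independent of it. The first $s$ controls form the vector
$$U=Rv+\sqrt2\,1\{R=1\}G.$$
The other $N-s$ controls are independent standard normals. The full vector is centered, isotropic and sub-Gaussian. Let $Y=DR+\zeta$, so that $g_0(1,Z)=v'U$, $g_0(0,Z)=0$ and $\theta_0=0$. Put $\lambda=4\sqrt{NL}$.

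**Step 2: The fits.** The statements in this step hold with probability tending to one.

Every column of controls has squared norm at most $2N$. In the untreated arm, a Gaussian tail bound shows that its inner product with the centered noise is below $\lambda$ in absolute value. The untreated fit is therefore a constant of size $O_P(N^{-1/2})$.

Let $n$ be the number of treated units, $\bar U$ their mean of $U$, and $\mathbf U$ their centered $n\times s$ design matrix. Since $s=o(N)$, we have $\mathbf U'\mathbf U/n-I_s\to0$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Define
$$e=(\mathbf U'\mathbf U)^{-1}(\mathbf U'\zeta-\lambda\sqrt s\,v),\qquad\text{so that}\quad\|e\|_2=O_P(\sqrt{sL/N}).$$
The law of $e$ is invariant under rotations that fix $v$. Hence
$$\|e\|_\infty=O_P\big(\|e\|_2\sqrt{L/s}\big)=o_P(s^{-1/2}).$$
All coordinates of $v+e$ are thus positive, and $v+e$ satisfies the Lasso first-order conditions on the first $s$ coordinates.

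The resulting residual vector has squared norm at most $2N$ and is independent of the remaining columns. Its inner products with them are therefore strictly below $\lambda$ in absolute value. So the Lasso slope is $v+e$, padded with zeros.

**Step 3: The bias.** The treated-arm error is $U'e$ plus an $o_P(1)$ constant. Given the assignments, the untreated controls are independent of $e$. It follows that
$$\hat\theta-\theta_0=-\frac nN\bar U'e+O_P(N^{-1/2})=\frac nN\lambda\sqrt s\;\bar U'(\mathbf U'\mathbf U)^{-1}v+O_P(N^{-1/2}).\tag{A.1}$$

Rotate the coordinates so that the regressors are $1$, $R$ and the $s-1$ components of $U$ orthogonal to $v$. Then $-\bar U'(\mathbf U'\mathbf U)^{-1}v$ is the entry for the pair $(1,R)$ in the inverse of the uncentered Gram matrix.

Let $\Pi$ be the projection on the last $s-1$ columns. These vanish on rows with $R=-1$, so $\Pi\mathbf 1=\Pi\mathbf R$. On the $n_+$ other rows they span a uniformly random subspace. Thus $k=\|\Pi\mathbf 1\|_2^2$ is $n_+$ times a $\mathrm{Beta}((s-1)/2,(n_+-s+1)/2)$ variable, and $k=s(1+o_P(1))$.

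Put $S=\mathbf 1'\mathbf R=O_P(\sqrt N)$. After projecting out the last $s-1$ columns, the Gram matrix of $(\mathbf 1,\mathbf R)$ has diagonal entries $n-k$ and off-diagonal entries $S-k$. Therefore
$$\bar U'(\mathbf U'\mathbf U)^{-1}v=\frac{S-k}{(n-k)^2-(S-k)^2}=-\frac s{n^2}(1+o_P(1)).$$
Substituting in (A.1) and using $n/N\to1/2$ gives the stated expansion. It diverges, while $\hat\sigma=O_P(1)$.

Step 2 also shows that this Lasso is $L^2(P)$-consistent when trained on any fixed fraction of the sample. Since $m_0$ is known, Theorem 2.1 of CCDDHN then gives validity of the cross-fitted interval. ∎

## Appendix B. Proofs

### Notation

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on $\varepsilon$ and $C$. The sample mean is denoted by $\mathbb E_N$. We use the following standard facts.

1. Integrating a log-concave function over some of its arguments gives a log-concave function (Prékopa, 1973).
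2. Centered log-concave variables of unit variance have uniformly exponential tails (Lovász and Vempala, 2007).
3. Let $a_i$ be independent, centered and bounded. Over a set of at most $e^d$ vectors with $\sum_ih_i^2\le d$, we have $\mathrm E\max_h|\sum_ia_ih_i|\lesssim d$.
4. If $V$ is a function of independent variables and $V^{(i)}$ is its value after resampling the $i$th, then $\operatorname{Var}V\le\sum_i\mathrm E(V-V^{(i)})_+^2$.

Facts 3 and 4 can be found in Boucheron, Lugosi and Massart (2013). The proof also uses the leave-one-out device of Craven and Wahba (1979), and the idea of bounding selection bias by mutual information (Russo and Zou, 2016). Recovering a statistic of an optimizer from a perturbed optimal value is a standard convexity argument. The improvement over the classical bound comes from the following lemma.

**Lemma B.1.** *There are universal constants $c_0,C_0>0$ with the following property. Let $\xi$ have a log-concave density, mean zero and variance one, and put*
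$$w(x)=\frac{1\{x>0\}-\mathrm P(\xi>0)}{\mathrm E\xi_+}.$$
*Let $(p_h)$ be finitely many nonnegative log-concave functions on $\mathbb R$ that sum to one. Let $I$ be the mutual information between $\xi$ and an index drawn with probabilities $p_h(\xi)$. Then $|w|\le1/c_0$, and for $|y|\le c_0$,*
$$\sum_h\Big|p_h(y)-\mathrm E\big[(1+yw(\xi))\,p_h(\xi)\big]\Big|\le C_0I.$$

**Proof.** All constants here are universal. By Fact 2 and Hölder's inequality, $\mathrm E\xi_+=\mathrm E\xi_-$ is bounded below. By the Paley–Zygmund inequality, we can choose $c_0$ so that $|w|\le1/c_0$ and $\mathrm P(\pm\xi\ge2c_0)\ge c_0$.

We have $\mathrm Ew(\xi)=0$ and $\mathrm E\xi w(\xi)=1$. So the measure $\nu$ with density $1+yw$ relative to the law of $\xi$ is a probability measure with mean $y$ and density at most $2$.

Let $f\ge0$ be log-concave with $\mathrm Ef(\xi)=1$, and put $J=\mathrm E(\sqrt{f(\xi)}-1)^2$. We claim that
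$$\int f\,d\nu-f(y)\lesssim J.\tag{B.1}$$
The left side is at most $2$, so we may take $J$ to be below a small constant. We may also take the left side to be positive. Then
$$f(y)\le\int f\,d\nu\le1+2\mathrm E|f(\xi)-1|\le1+4\sqrt J.$$

There are points $x_-\le-2c_0$ and $x_+\ge2c_0$ with $(\sqrt{f(x_\pm)}-1)^2\le J/c_0$. The concave function $\log f$ is therefore finite on $[x_-,x_+]$ and has a supergradient $\vartheta$ at $y$. For both signs,
$$\vartheta(x_\pm-y)\ge\log f(x_\pm)-\log f(y)\ge-O(\sqrt J),$$
so $|\vartheta|\lesssim\sqrt J$. Since $\nu$ has mean $y$ and exponential tails,
$$\int f\,d\nu\le f(y)\int e^{\vartheta(x-y)}d\nu(x)\le f(y)\big(1+O(\vartheta^2)\big).$$
This proves (B.1).

Apply (B.1) to $f=p_h/\mathrm Ep_h(\xi)$, and use $J\le\mathrm E[f(\xi)\log f(\xi)]$. Multiplying by $\mathrm Ep_h(\xi)$ and summing gives
$$\sum_h\Big(\int p_h\,d\nu-p_h(y)\Big)_+\lesssim I.$$
Indices with $\mathrm Ep_h(\xi)=0$ contribute nothing to this sum. The differences in parentheses add up to zero, so their absolute values add up to twice the left side. ∎

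### Proof of Theorem 3.1

**Step 1: (Main Step).** Partition $\mathcal H$ into at most $e^d$ cells of sup-norm diameter at most $1/N$. Keep one point from each cell, and give it the infimum of the penalty over that cell.

Within a cell, $B$ varies by at most $1/\varepsilon$, and the loss varies by at most $\Lambda=1+\mathbb E_N|\zeta|$. Here $\mathrm E\Lambda\lesssim1$. We may therefore assume that $|\mathcal H|\le e^d$, with the tolerance increased to $\sqrt d+2\Lambda$.

Set
$$\tau=\kappa/d,\qquad T=Ld^{-1/4},\qquad b=\tau+T/\varepsilon,\qquad c_1=c_0/(2C).$$
If $b>c_1$, then $\kappa+d^{3/4}L\gtrsim d$, and Fact 3 proves the theorem. Assume from now on that $b\le c_1$.

For each penalty and each $|t|\le T$, define
$$V(t)=\max_{h\in\mathcal H}\Big\{\sum_iD_i\big(\zeta_ih_i-h_i^2/2\big)-\operatorname{pen}(h)+tB(h)\Big\}.$$
Let $h^t$ be the first maximizer in a fixed ordering of $\mathcal H$. Steps 2–5 establish that
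$$|\mathrm EB(h^t)|\lesssim\kappa+Td,\tag{B.2}$$
$$\operatorname{Var}V(t)\lesssim dL^2.\tag{B.3}$$

The function $V$ is piecewise linear, with derivative $B(h^t)$ for almost every $t$. So (B.2) gives $\mathrm E[V(\pm T)-V(0)]\lesssim T(\kappa+Td)$. If $h$ is an approximate minimizer for this penalty, then using it as a candidate in $V(\pm T)$ shows that
$$T|B(h)|\le\max_\pm V(\pm T)-V(0)+\sqrt d+2\Lambda.$$

There are at most $2L^2$ pairs of a penalty and a sign. By (B.3), the expected maximum of the corresponding centered differences is $O(L^2\sqrt d)=O(T^2d)$. Dividing by $T$ yields the bound $O(\kappa+Td)$, as required.

**Step 2:** This step compares an untreated observation with a treated one.

Fix the penalty and $t$. Write $[x]$ for $x$ clipped to $[-\tau,\tau]$. Every $h\in\mathcal H$ has at most $d$ coordinates outside this interval, so clipping changes $B(h)$ by at most $\kappa/\varepsilon$.

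Let $x_i^0$ be the value of $h_i^t$ when $D_i$ is set to $0$. Let $x_i(y)$ be its value when $D_i$ is set to $1$ and $\zeta_i$ to $y$. Both depend only on the other observations. Consequently,
$$\mathrm E\big[(1-D_i/m_i)[h_i^t]\big]=(1/m_i-1)\,\mathrm E\big[D_i([x_i^0]-[h_i^t])\big].\tag{B.4}$$

Changing $D_i$ from $0$ to $1$ adds $(y-t/m_i)h_i-h_i^2/2$ to the objective. Adding the optimality inequalities at two values of $y$ shows that $x_i(y)$ is nondecreasing.

At $y=x_i^0+t/m_i$, the added term is maximized exactly when $h_i=x_i^0$. The old maximizer then maximizes both parts of the objective, and so $x_i(x_i^0+t/m_i)=x_i^0$. Therefore
$$x_i(-b)\le x_i^0\le x_i(b)\qquad\text{whenever }|x_i^0|\le\tau.$$

Write $\zeta_i=\xi_i+\xi_i'$ as in the definition of admissibility, and let $\sigma_i$ be the standard deviation of $\xi_i$. Let $\mathcal F$ be generated by $(D_j,\xi_j')_{j\le N}$. Put
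$$\varphi_i(y)=\mathrm E\big[[x_i(y)]\mid\mathcal F\big],\qquad\pi_i=\mathrm P(|x_i^0|>\tau\mid\mathcal F).$$
Then
$$\varphi_i(-b)-2\tau\pi_i\le\mathrm E\big[[x_i^0]\mid\mathcal F\big]\le\varphi_i(b)+2\tau\pi_i.\tag{B.5}$$

**Step 3:** This step shows that $\varphi_i$ is nearly affine.

Condition on $\mathcal F$, and consider an index $i$ with $D_i=1$. The difference between the objectives of two candidates is affine in $(\xi_1,\dots,\xi_N)$. Each event $\{h^t=h\}$ is thus an intersection of open and closed half-spaces, and is convex. By Fact 1,
$$p_h(x)=\mathrm P(h^t=h\mid\mathcal F,\ \xi_i=\sigma_ix)$$
is log-concave in $x$. Here $p_h(x)$ is defined for every real $x$ by integrating over the other $\xi_j$.

Let $I_i$ be the mutual information between $h^t$ and $\xi_i$ under the conditional law. Let $w_i$ be the function in Lemma B.1 for $\xi_i/\sigma_i$, and set
$$A_i=\mathrm E\big[[h_i^t]\mid\mathcal F\big],\qquad S_i=\sigma_i^{-1}\mathrm E\big[w_i(\xi_i/\sigma_i)[h_i^t]\mid\mathcal F\big].$$
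We have $S_i\ge0$, because it is a covariance of two nondecreasing functions of $\xi_i$.

For $|y|\le c_1$ we have $|y-\xi_i'|/\sigma_i\le c_0$. Since $\varphi_i(y)=\sum_h[h_i]\,p_h((y-\xi_i')/\sigma_i)$, Lemma B.1 gives
$$\varphi_i(y)=A_i+(y-\xi_i')S_i+O(\tau I_i),\qquad|y|\le c_1.\tag{B.6}$$

The slope $\beta_i=(\varphi_i(c_1)-\varphi_i(-c_1))/(2c_1)$ does not depend on $\xi_i'$. By (B.6), it equals $S_i+O(\tau I_i)$. Combining (B.5) and (B.6), we obtain
$$\mathrm E\big[[x_i^0]-[h_i^t]\mid\mathcal F\big]=-\beta_i\xi_i'+O(bS_i+\tau I_i+\tau\pi_i).\tag{B.7}$$

**Step 4:** This step proves (B.2).

We have $\mathrm E[D_i\beta_i\xi_i']=0$, since $\xi_i'$ is centered and independent of $(D_i,\beta_i)$. It remains to sum the three error terms in (B.7).

First, the $\xi_i$ are independent given $\mathcal F$. So $\sum_iD_iI_i$ is at most the conditional entropy of $h^t$, which is at most $d$.

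Second, by Fact 3,
$$\sum_iD_iS_i\le\mathrm E\Big[\max_{h\in\mathcal H}\sum_iD_i\sigma_i^{-1}w_i(\xi_i/\sigma_i)[h_i]\ \Big|\ \mathcal F\Big]\lesssim d.$$

Third, $x_i^0$ is independent of $D_i$ and equals $h_i^t$ when $D_i=0$. Hence
$$\sum_i\mathrm E\pi_i\le\varepsilon^{-1}\mathrm E\,\#\{i:|h_i^t|>\tau\}\le d/\varepsilon.$$

Insert these bounds in (B.4) and undo the clipping. This gives $|\mathrm EB(h^t)|\lesssim\kappa+bd+\tau d\lesssim\kappa+Td$.

**Step 5:** This step proves (B.3).

Resample $(D_i,\zeta_i)$, and call the new noise $\zeta_i^*$. Using $h^t$ as a candidate after resampling gives
$$(V(t)-V^{(i)}(t))_+\lesssim(1+|\zeta_i|+|\zeta_i^*|)\,|h_i^t|+(h_i^t)^2.$$
By Facts 4 and 2 and the norm bounds on $\mathcal H$,
$$\operatorname{Var}V(t)\lesssim d\,\big(1+\mathrm E\max_i\zeta_i^2\big)\lesssim dL^2.\qquad∎$$

### Proof of Theorem 2.1

It suffices to argue along an arbitrary sequence $P_N\in\mathcal P_N$.

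**Step 1: (Main Step).** Let $B_1$ be the term (1.3). Let $B_0$ be its analogue with $1-D_i$, $1-m_0$ and $\hat h^0$.

For the ATE, put $\omega(m)=D/m-(1-D)/(1-m)$. Direct substitution gives
$$\hat\theta-\theta_0=\mathbb E_N\psi_0+\frac{B_1-B_0}N+\mathbb E_N\big[(\omega(\hat m)-\omega(m_0))(\zeta-\hat h^{D})\big].$$
For the ATTE, put $\omega(m)=-(1-D)m/(1-m)$. Then
$$\hat\mu(\hat\theta-\theta_0)=\mathrm E[D]\,\mathbb E_N\psi_0-\frac{B_0}N+\mathbb E_N\big[(\omega(\hat m)-\omega(m_0))(\zeta-\hat h^{D})\big].$$
Steps 2 and 3 show that the last two terms of each display are $o_P(N^{-1/2})$. Since $\hat\mu-\mathrm ED=o_P(1)$, the expansion follows.

Assumption 2.1(i) bounds $\mathrm E\psi_0^4$ from above and gives $\mathrm E\psi_0^2\ge\mathrm E[D\zeta^2]\ge\varepsilon/C$. Lyapunov's theorem and Step 4 now give normality and coverage.

**Step 2:** This step bounds $B_0$ and $B_1$.

Condition on $Z_1,\dots,Z_N$. The treated training data can be generated from independent assignments and independent admissible noises, as in Section 3.

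Let $\mathcal H$ consist of the error vectors of members of $\mathcal G_1$ that lie in the set from Assumption 2.1(ii) and satisfy the norm bounds of Theorem 3.1 with $\kappa=\delta_N\sqrt N$. Give each vector the infimum of the penalty over the functions that produce it. These objects depend only on the controls.

With probability tending to one, $\hat h^1$ lies in $\mathcal H$, and hence in $\hat{\mathcal H}$. Theorem 3.1 and Markov's inequality give $B_1=o_P(\sqrt N)$. Exchanging the arms gives the same bound for $B_0$.

**Step 3:** This step handles the estimated propensity, by the conditioning argument of Farrell (2015).

We have $|\omega(\hat m)-\omega(m_0)|\lesssim|\hat m-m_0|$. Given $(D_i,Z_i)_{i\le N}$ and $\hat m$, the $\zeta_i$ are independent and centered. So the conditional second moment of $\sqrt N\,\mathbb E_N[(\omega(\hat m)-\omega(m_0))\zeta]$ is $O(\|\hat m-m_0\|_{N,2}^2)=o_P(1)$. The part involving $\hat h^D$ is $o_P(N^{-1/2})$ by the Cauchy–Schwarz inequality and the product rate.

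**Step 4:** This step shows that $\hat\sigma^2$ is consistent.

The sample $L^2$ distance between the fitted score and $\psi_0$ is at most $O_P(1)$ times
$$\|\hat h^0\|_{N,2}+\|\hat h^1\|_{N,2}+\|(\hat m-m_0)\zeta\|_{N,2}+|\hat\theta-\theta_0|+|\hat\mu-\mathrm ED|.$$
The first two terms vanish because $d/N\to0$. The third vanishes by the conditioning in Step 3, and the last two by the expansion and the law of large numbers. Finally, $\mathbb E_N\psi_0^2-\mathrm E\psi_0^2=o_P(1)$ by the fourth-moment bound. ∎
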